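# THE COMMUNICATION COST OF CORRELATED NOISE IN DISTRIBUTED ESTIMATION WITH PRIVATE REGRESSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study agents that observe a linear model through private, time varying regressors and try to hold the posterior of a fictitious fusion center. Wang and Djurić showed that the Kullback-Leibler (KL) divergence from this posterior can be driven to zero when the noise is independent across agents. We ask how much of this survives correlated noise. We assume a known noise covariance, a bounded parameter, and i.i.d. zero-mean regressor entries with a bounded density and finite moments. At fixed finite bit rates, the expected divergence can then be made arbitrarily small only if the noise is independent. For Gaussian regressors and noise that is Markov on a tree network, we find the least limiting divergence exactly, at all positive link rates. For Markov noise on any connected broadcast network, divergence $\epsilon$ costs $(\nu/2)\log(1/\epsilon)+O(1)$ bits per time instant. Here $\nu$ is a subspace covering number, which for a scalar parameter is a noncommutative rank. We also find the corresponding coefficient for trees with arbitrary noise covariance. The lower bounds allow any number of rounds of interaction.

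***Index Terms***— Distributed estimation, correlated noise, interactive source coding, lower bounds, geodesic convexity

## 1. INTRODUCTION

In this paper we examine how far the convergence theorem of Wang and Djurić [1] can be extended. In their model, each agent knows only its own regressors, and the noises of different agents are independent. The statistics of the fusion center are then sums of local terms, which the agents track by running consensus [2]. With correlated noise, the statistics contain products of one agent's regressors with another agent's measurements. If the regressors were public, these products would still be local. Because they are private, no agent can form them.

We measure the resulting loss in bits, since one unrestricted real number could encode all the data. For example, let two agents estimate $K$ parameters from scalar measurements with standard Gaussian regressors and unit-variance noises of correlation $\rho$. If each sends $R$ bits per time instant, we show that the least limiting expected divergence is

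$$\frac K2\,\frac{\rho^2}{4^{R}-\rho^2}. \tag{1}$$

Theorem 1 extends this formula to vector measurements and Markov noise on any tree. Theorems 2 and 3 treat graphs with cycles, other covariances, and non-Gaussian regressors, including bounded ones as in [1].

Asymptotically efficient distributed estimators for independent noise are well known [3]. For linear Gaussian models with public coefficients, the number of real messages needed for fusion is studied in [4]. Estimation from compressed correlated sources goes back to [5]. Achievable Fisher informations are known for that problem, but matching converses are rare [6]. Fisher information bounds for interactive protocols with independent samples appear in [7]. Products of different parties' data also arise in vertically partitioned regression [8].

The closest results that we know are [9] and [10]. Ordentlich and Polyanskiy [9] find the optimal distortion for the product of two independent Gaussian matrices that are encoded separately, without interaction. Hadar et al. [10] bound the interactive cost of estimating a correlation between two parties with unlimited samples. We obtain an exact tradeoff with dependent data, unlimited interaction, an unknown parameter, and any number of agents on a tree.

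Several of our tools are borrowed. The use of conditional scores follows [6, 7]. Bounding the variance of an inner product on a rectangle comes from work on the gap-Hamming problem [11]. Errors are decomposed along a tree in [12], and auxiliary variables that make sources independent are used in [13]. Geodesic convexity and eigenvalue thresholding are familiar from operator scaling [14]. To pass from an arbitrary protocol to a single-sample formula, we take the Riemannian barycenter [15] of its conditional covariances.

Section 2 gives the model, and Section 3 describes the method that attains our upper bounds. The theorems are stated and proved in Section 4. Section 5 contains examples, and Section 6 concludes.

## 2. PROBLEM STATEMENT

Agents $A_1,\dots,A_N$ occupy the nodes of a connected undirected graph $G$. At time $t$, agent $A_i$ observes $\mathbf H_i[t]\in\mathbb R^{M\times K}$ and

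$$\mathbf y_i[t]=\mathbf H_i[t]\boldsymbol\theta+\mathbf w_i[t],$$

where $\boldsymbol\theta$ lies in a known ball $\Theta$ of positive radius centered at the origin. A symbol without an agent index is stacked over all agents. A set of agents as an index selects the corresponding blocks.

The noise $\mathbf w[t]$ is zero-mean Gaussian and white in time, with known covariance $\boldsymbol\Sigma\succ0$ and diagonal blocks $\boldsymbol\Sigma_i$. We write $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$ and $J=\operatorname{tr}\boldsymbol\Omega$. The noise is *Markov on $G$* if $\boldsymbol\Omega_{ij}=\mathbf 0$ whenever $i\neq j$ are not neighbors. On a complete graph, and in particular for two agents, this is no restriction.

The entries of all the regressors are i.i.d. and independent of the noise. They have zero mean, unit variance, a bounded density, and finite moments of all orders. We denote by $\delta$ the divergence, in bits, of their law from the standard Gaussian. It is finite, and it is zero for Gaussian regressors.

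As in [1], the belief $\beta_{fc}[t]$ of the fusion center is Gaussian, with precision and mean

$$\mathbf D[t]=\sum_{\tau\le t}\mathbf H[\tau]^\top\boldsymbol\Omega\mathbf H[\tau],\qquad \widehat{\boldsymbol\theta}_{fc}[t]=\boldsymbol\theta+\mathbf D^{-1}[t]\mathbf S[t].$$

Here

$$\mathbf S[t]=\sum_{\tau\le t}\sum_{i,j}\mathbf H_i[\tau]^\top\boldsymbol\Omega_{ij}\mathbf w_j[\tau]$$

is the score, whose covariance is $tJ\mathbf I$.

The agents send bits in an order that does not depend on the data, with any number of rounds between observations. Each bit is an arbitrary function of what its sender knows, and shared randomness is allowed. We use two kinds of budgets, with all rates positive and finite:

- With *link rates*, $A_i$ sends at most $R_{ij}t$ bits to its neighbor $A_j$ by time $t$.
- With *broadcast rates*, $A_i$ sends at most $R_it$ bits by time $t$, and all its neighbors hear them.

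Each agent forms a belief $\beta_i[t]$ from its data and the bits it has received. We seek

$$\mathcal D(R)=\inf\ \max_i\ \limsup_{t\to\infty}\ \sup_{\boldsymbol\theta\in\Theta}\ \mathbb E\,D_{KL}\big(\beta_i[t]\,\|\,\beta_{fc}[t]\big),$$

where the infimum is over methods with the rate vector $R$. This divergence is in nats. Elsewhere, $\log$ and information quantities have base two.

We use the functions

$$F(v)=\frac K2\,\frac{v}{J-v},\qquad r(\mathbf X)=-\tfrac12\log\det\mathbf X,$$

with $F(v)=\infty$ for $v\ge J$. If $\mathbf C\succeq0$ has nonzero eigenvalues $\mu_l$, its Gaussian distortion-rate function is

$$d_{\mathbf C}(s)=\min\Big\{\sum_l\mu_l4^{-s_l}:\ s_l\ge0,\ \sum_ls_l\le s\Big\}.$$

When we work with a block of $n$ samples, we stack them, drop the time index, and let a fixed matrix $\mathbf L$ act as $\mathbf I_n\otimes\mathbf L$.

## 3. DISTRIBUTED ESTIMATION

The method approximates the score by a sum of local terms. A *block code* is a protocol for $n$ samples with $\boldsymbol\theta=\mathbf 0$, after which each $A_i$ holds a square-integrable vector $\boldsymbol\phi_i$. It has *distortion* $v$ if $\mathbf S-\sum_i\boldsymbol\phi_i$ has zero mean and covariance at most $nv\mathbf I$.

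To construct such a code, write an entry of a cross term as $\mathbf h^\top\mathbf L\boldsymbol\xi$. Here $\mathbf h$ is a column of $\mathbf H_i$, and $\boldsymbol\xi$ is a normalized version of $\mathbf w_j$. Agent $A_i$ describes $\mathbf h$ and agent $A_j$ describes $\boldsymbol\xi$. Let hats denote the receivers' conditional means and tildes the errors. Then

$$\mathbf h^\top\mathbf L\boldsymbol\xi=\hat{\mathbf h}^\top\mathbf L\boldsymbol\xi+\tilde{\mathbf h}^\top\mathbf L\hat{\boldsymbol\xi}+\tilde{\mathbf h}^\top\mathbf L\tilde{\boldsymbol\xi}. \tag{2}$$

Agent $A_j$ knows the first term and $A_i$ knows the second, so only the third is lost.

We need the following form of the rate-distortion theorem [16]. Take an i.i.d. zero-mean vector source with identity covariance, matrices $0\prec\mathbf X\preceq\mathbf I$ and $\mathbf T\succeq0$, and $\eta>0$. For all large $n$, there is a code of rate at most $r(\mathbf X)+\eta$ whose time-averaged error covariance $\mathbf X'$ satisfies $\operatorname{tr}\mathbf T\mathbf X'\le\operatorname{tr}\mathbf T\mathbf X+\eta$. By the Wyner-Ziv theorem [17], the same holds for a Gaussian source whose covariance is the identity conditionally on jointly Gaussian side information at the decoder.

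Suppose that we are given target matrices $\mathbf X$ for the regressor descriptions and $\mathbf Y$ for the noise descriptions. The sum of $\operatorname{tr}(\mathbf X\mathbf L\mathbf Y\mathbf L^\top)$ over the cross terms is linear in each family. We first choose the regressor codes, using this linear function to set the weights $\mathbf T$. We then replace each $\mathbf X$ by $\mathbf X'$ and choose the noise codes in the same way, repeating the regressor codes to match the block length.

We apply the noise codes after a random signed permutation of the time indices. This makes $\mathbb E\tilde{\boldsymbol\xi}\tilde{\boldsymbol\xi}^\top=\mathbf I_n\otimes\mathbf Y'$. The regressors and the noise are independent, so for any $\eta>0$ we can obtain

$$\frac1n\sum\mathbb E(\tilde{\mathbf h}^\top\mathbf L\tilde{\boldsymbol\xi})^2\le\sum\operatorname{tr}(\mathbf X\mathbf L\mathbf Y\mathbf L^\top)+\eta. \tag{3}$$

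We fix a signed permutation for which (3) holds. The $K$ columns of a regressor are coded separately by the same code. The total error therefore has zero mean, and its covariance is a multiple of $\mathbf I$.

Given any block code, the agents proceed as follows.

1. At all sufficiently large times $t=2^k$, agent $A_1$ projects its own least squares estimate on $\Theta$, rounds it to precision $t^{-1/2}$, and floods it. This takes $O(\log^2t)$ bits by time $t$. Let $\boldsymbol\vartheta_b$ be the latest such pilot before block $b$, initially zero.
2. The agents run the code on block $b$, with $\mathbf y_i-\mathbf H_i\boldsymbol\vartheta_b$ in place of $\mathbf w_i$. They clip and round the vectors $\boldsymbol\phi_i$ and flood them. All agents then know their sum $\widehat{\mathbf S}_b$.
3. Let $\boldsymbol\psi(\widehat{\mathbf S})=\mathbb E[\mathbf S\mid\widehat{\mathbf S}]$ and $\mathbf G=\operatorname{Cov}\boldsymbol\psi$, both computed for one block with parameter zero. At time $t$, with $B=\lfloor t/n\rfloor$, each agent reports the Gaussian belief with covariance $(tJ)^{-1}\mathbf I$ and mean

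$$\widehat{\boldsymbol\theta}[t]=\frac1B\sum_{b\le B}\big(\boldsymbol\vartheta_b+\mathbf G^{-1}\boldsymbol\psi(\widehat{\mathbf S}_b)\big).$$

## 4. ANALYSIS

We first reduce the problem to estimating the score. Both directions of the reduction use the fact that

$$tJ\,\mathbf D^{-1}[t]\to\mathbf I\quad\text{and}\quad \mathbf D[t]/(tJ)\to\mathbf I\quad\text{in }L^p\text{ for every }p<\infty. \tag{4}$$

To see this, form a $K\times K$ matrix from $K$ regressor rows. The distance of each row from the span of the others has a bounded density. Hence the inverse matrix has norm above $x$ with probability $O(1/x)$. Up to a constant, $\mathbf D[t_0]$ dominates the Gram matrices of $\lfloor t_0/K\rfloor$ independent such matrices, so $\|\mathbf D^{-1}[t_0]\|\in L^p$ for large $t_0$. Convexity of $\mathbf X\mapsto\|\mathbf X^{-1}\|^p$ then bounds $t\mathbf D^{-1}[t]$ in $L^p$ for $t\geq t_0$. The law of large numbers gives (4).

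**Lemma 1** *If a block code has distortion $v$ and rates strictly below $R$, then $\mathcal D(R)\le F(v)$.*

*Proof:* We may assume $v<J$. Fix $v'\in(v,J)$. Center the $\boldsymbol\phi_i$, repeat the code $m$ times, clip the entries of the local sums to $[-m,m]$, and round them to integers. The squared local sums divided by $m$ are uniformly integrable, so clipping and rounding add an error of second moment $o(m)$. Flooding takes $O(\log m)$ bits. For large $m$, the method of Section 3 thus respects the rates $R$. With $n$ now denoting the enlarged block length,

$$\mathbf G=nJ\mathbf I-\operatorname{Cov}(\mathbf S-\boldsymbol\psi)\succeq n(J-v')\mathbf I.$$

Given the past, the residuals in block $b$ follow the model with parameter $\boldsymbol\Delta_b=\boldsymbol\theta-\boldsymbol\vartheta_b$. This vector is bounded, and $\mathbb E\|\boldsymbol\Delta_b\|^4=O(b^{-2})$ by (4) applied to $A_1$ alone.

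The function $\boldsymbol\psi$ takes finitely many values. Differentiating the likelihood shows that $\boldsymbol\Delta\mapsto\mathbb E_{\boldsymbol\Delta}\boldsymbol\psi$ has Jacobian $\mathbb E_{\boldsymbol\Delta}\boldsymbol\psi\mathbf S^\top$ and bounded second derivatives. At zero, its value is $\mathbf 0$ and its Jacobian is $\mathbf G$. Let $\mathbf S_b$ be the score of block $b$, and put

$$\boldsymbol\zeta_b=\mathbf G^{-1}\boldsymbol\psi(\widehat{\mathbf S}_b)-\boldsymbol\Delta_b-\mathbf S_b/(nJ).$$

The conditional mean of $\boldsymbol\zeta_b$ is $O(\|\boldsymbol\Delta_b\|^2)$, so these means sum to $O(\log B)$ in $L^2$, and likewise in $L^4$. The conditional covariance is a bounded continuous function of $\boldsymbol\Delta_b$, equal to $\mathbf G^{-1}-\mathbf I/(nJ)$ at zero. The fourth moments are bounded, so $\sum_{b\le B}\boldsymbol\zeta_b=O(\sqrt B)$ in $L^4$ by Burkholder's inequality.

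By (4), the difference $\mathbf e=\widehat{\boldsymbol\theta}-\widehat{\boldsymbol\theta}_{fc}$ equals $B^{-1}\sum_b\boldsymbol\zeta_b+o(t^{-1/2})$ in $L^4$. Therefore, uniformly on $\Theta$,

$$\tfrac12\mathbb E\,\mathbf e^\top\mathbf D\mathbf e\to\tfrac12\big(nJ\operatorname{tr}\mathbf G^{-1}-K\big)\le F(v').$$

The covariance part of the KL divergence is at most $\frac12\operatorname{tr}(\mathbf D/(tJ)+tJ\mathbf D^{-1}-2\mathbf I)$, whose mean tends to zero. Letting $v'\downarrow v$ completes the proof. □

For the converse, let $Z_i=(\mathbf H_i,\mathbf w_i)$. Let $\mathcal K_i$ consist of $Z_i$ and the bits received by $A_i$.

**Lemma 2** *Suppose that for every $n$, every deterministic protocol on $n$ samples of $Z_1,\dots,Z_N$ with budgets $nR$ satisfies*

$$\mathbb E\|\mathbf S-\mathbb E[\mathbf S\mid\mathcal K_i]\|^2\ge nKv. \tag{5}$$

*Then every method with rates $R$ has $\liminf_t\sup_\Theta\mathbb E\,D_{KL}(\beta_i[t]\|\beta_{fc}[t])\ge F(v)$.*

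*Proof:* Assume $v>0$. Draw $\boldsymbol\theta$ from the density $\pi\propto(\varrho^2-\|\boldsymbol\theta\|^2)^6$ on $\Theta$, where $\varrho$ is the radius of $\Theta$. The vector $\mathbf p=\nabla\ln\pi$ has a finite fourth moment.

Let $\widehat{\boldsymbol\theta}$ be the mean of $\beta_i[t]$, and let $\mathbf e=\widehat{\boldsymbol\theta}-\widehat{\boldsymbol\theta}_{fc}$. The Donsker-Varadhan formula with linear test functions gives $D_{KL}\ge\frac12\mathbf e^\top\mathbf D\mathbf e$. We may assume that the divergence has finite mean. By (4), the products below are then integrable for large $t$.

Let $\bar{\mathbf S}$ be the conditional mean of $\mathbf S[t]$ given $\boldsymbol\theta$, the shared randomness and $\mathcal K_i$. Define

$$x=\frac{\mathbb E\|\mathbf S-\bar{\mathbf S}\|^2}{tKJ},\qquad \mathbf q=\bar{\mathbf S}-\mathbf S+x(\mathbf S+\mathbf p).$$

Once $\boldsymbol\theta$ and the randomness are fixed, the method is a deterministic protocol on the $Z_j$. Hence $v/J\le x\le1$.

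The vector $\mathbf S+\mathbf p$ is the gradient of the log posterior under $\pi$, so it has zero mean given all the observations. Thus $\mathbb E\,\mathbf e^\top(\mathbf S+\mathbf p)=0$. Also, $\widehat{\boldsymbol\theta}-\boldsymbol\theta$ is orthogonal to $\mathbf S-\bar{\mathbf S}$. Both $\mathbf S$ and $\bar{\mathbf S}$ are $O(\sqrt t)$ in $L^4$, so (4) yields

$$\begin{aligned}\mathbb E\,\mathbf e^\top\mathbf q&=\mathbb E\,\mathbf S^\top\mathbf D^{-1}(\mathbf S-\bar{\mathbf S})=Kx+o(1),\\ \mathbb E\,\mathbf q^\top\mathbf D^{-1}\mathbf q&=Kx(1-x)+o(1).\end{aligned}$$

By the Cauchy-Schwarz inequality,

$$\mathbb E\,\mathbf e^\top\mathbf D\mathbf e\ge\frac{(Kx+o(1))^2}{Kx(1-x)+o(1)}.$$

The lower limit of the right side is at least $2F(v)$. □

Our proofs of (5) start from an elementary inequality. If $\mathbf H$ and $\mathbf u$ are independent, $\mathbf h$ is a column of $\mathbf H$, and $f$ is square integrable, then

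$$\mathbb E\operatorname{Var}\big(\mathbf h^\top\mathbf u-f(\mathbf H)\mid\mathbf u\big)\ge\operatorname{tr}\big(\operatorname{Cov}\mathbf h\,\operatorname{Cov}\mathbf u\big). \tag{6}$$

Indeed, the variance is a quadratic polynomial in $\mathbf u-\mathbb E\mathbf u$. Its constant term is nonnegative, and its linear term has zero mean.

We will apply (6) conditionally on the transmitted bits. The two covariances are then random and mutually dependent, and they couple different time instants. The next lemma removes these difficulties without loss.

**Lemma 3** *Let $\mathbf X_1,\dots,\mathbf X_q$ be jointly distributed positive definite matrices of orders $np_1,\dots,np_q$, with $\mathbb E\mathbf X_k\preceq\mathbf I$ and $\mathbb E\,r(\mathbf X_k)<\infty$. There are deterministic matrices $0\prec\bar{\mathbf X}_k\preceq\mathbf I$ of orders $p_k$ such that $n\,r(\bar{\mathbf X}_k)=\mathbb E\,r(\mathbf X_k)$ and, for all $k,l$ and all $\mathbf L\in\mathbb R^{p_k\times p_l}$,*

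$$\mathbb E\operatorname{tr}(\mathbf X_k\mathbf L\mathbf X_l\mathbf L^\top)\ge n\operatorname{tr}(\bar{\mathbf X}_k\mathbf L\bar{\mathbf X}_l\mathbf L^\top).$$

*Proof:* Conjugate all the matrices by $\mathbf O\otimes\mathbf I$, where $\mathbf O$ is one independent, uniformly random signed permutation matrix of order $n$. This preserves the hypotheses and the expectations in the conclusion.

With the affine-invariant metric, a product of positive definite cones is a complete, simply connected manifold of nonpositive curvature. On such a space, every law with a finite first moment has a unique barycenter. Moreover, the value of a continuous geodesically convex function at the barycenter is at most its mean [15, Proposition 4.3 and Theorem 6.2]. Our law has a finite first moment, because the distance from $\mathbf X$ to $\mathbf I$ is at most $2\operatorname{tr}\mathbf X-\ln\det\mathbf X$.

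The conjugations are isometries that preserve the law. By uniqueness they fix the barycenter, so its components have the form $\mathbf I_n\otimes\bar{\mathbf X}_k$.

Geodesics have the form $\mathbf X_k(s)=\mathbf P_k\operatorname{diag}(e^{s\alpha_{k1}},e^{s\alpha_{k2}},\dots)\mathbf P_k^\top$. Along them, $r(\mathbf X_k)$ is affine and $\mathbf u^\top\mathbf X_k\mathbf u$ is convex for each $\mathbf u$. The function

$$\operatorname{tr}(\mathbf X_k\mathbf L\mathbf X_l\mathbf L^\top)=\sum_{a,b}(\mathbf P_k^\top\mathbf L\mathbf P_l)_{ab}^2\,e^{s(\alpha_{ka}+\alpha_{lb})}$$

is convex as well. Applying the barycenter inequality to $\pm r$ and to these two families proves the three claims. □

Now split the agents into two sets $U$ and $W$, and let $\Pi$ be the bits that cross the cut. Put

$$\mathbf C_U=\boldsymbol\Omega_{UW}\boldsymbol\Omega_{WW}^{-1}\boldsymbol\Omega_{WU},$$

and define $\mathbf C_W$ symmetrically. Note that $\boldsymbol\Omega_{WW}^{-1}=\operatorname{Cov}(\mathbf w_W\mid\mathbf w_U)$.

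**Lemma 4** *Let a deterministic protocol on $n$ samples send at most $nR$ bits from $U$ to $W$ and at most $nR'$ bits back. There are $a,b,a',b'\ge0$ with*

$$Ka+b\le R+KMN\delta,\qquad Ka'+b'\le R'+KMN\delta,$$

*such that all square-integrable $\mathbf f(Z_U,\Pi)$ and $\mathbf g(Z_W,\Pi)$ satisfy*

$$\mathbb E\|\mathbf S-\mathbf f-\mathbf g\|^2\ge nK\big(d_{\mathbf C_U}(a+b')+d_{\mathbf C_W}(a'+b)\big).$$

*Proof:* Each side can check its own transmissions against a given value of $\Pi$. The inputs that produce this value therefore form a product set in $(Z_U,Z_W)$. Consequently, $\mathbf H_U$ and $\mathbf H_W$ are independent given $(\mathbf w,\Pi)$, and the conditional law of $\mathbf H_U$ depends only on $(\mathbf w_U,\Pi)$.

We bound the squared error below by the conditional variance given $(\mathbf w,\Pi)$. This variance splits into a contribution from $\mathbf H_U$ and one from $\mathbf H_W$. In the first, the term $\mathbf H_U^\top\boldsymbol\Omega_{UU}\mathbf w_U$ can be absorbed in $\mathbf f$.

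Put $\boldsymbol\xi=\boldsymbol\Omega_{WW}^{1/2}\mathbf w_W$ and $\mathbf L=\boldsymbol\Omega_{UW}\boldsymbol\Omega_{WW}^{-1/2}$. Let $\mathbf Y=\operatorname{Cov}(\boldsymbol\xi\mid\mathbf w_U,\Pi)$. Let $\mathbf X$ be the conditional covariance of the $k$th column of $\mathbf H_U$ given $(\mathbf w_U,\Pi)$, with $k$ drawn uniformly. Applying (6) conditionally on $(\mathbf w_U,\Pi)$, and then Lemma 3, shows that the first contribution is at least

$$K\,\mathbb E\operatorname{tr}(\mathbf X\mathbf L\mathbf Y\mathbf L^\top)\ge nK\operatorname{tr}(\bar{\mathbf X}\mathbf L\bar{\mathbf Y}\mathbf L^\top). \tag{7}$$

Lemma 3 applies because $\mathbb E\mathbf X\preceq\mathbf I$ and $\mathbb E\mathbf Y\preceq\mathbf I$, and because the Gaussian maximum entropy bound gives

$$K\,\mathbb E\,r(\mathbf X)\le I(\mathbf H_U;\Pi\mid\mathbf w_U)+nKMN\delta,\qquad \mathbb E\,r(\mathbf Y)\le I(\mathbf w_W;\Pi\mid\mathbf w_U). \tag{8}$$

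Set $a=r(\bar{\mathbf X})$ and $b'=r(\bar{\mathbf Y})$, and let $\sigma_l$ be the nonzero singular values of $\mathbf L$. Since $\bar{\mathbf X}$ and $\bar{\mathbf Y}$ are contractions, the nonzero singular values of $\bar{\mathbf X}^{1/2}\mathbf L\bar{\mathbf Y}^{1/2}$ are $\sigma_l2^{-s_l}$ with $s_l\ge0$. Every exterior power of a positive definite contraction has smallest eigenvalue at least the determinant of the contraction. Taking the exterior power of order $\operatorname{rank}\mathbf L$ gives $\sum_ls_l\le a+b'$. As $\mathbf L\mathbf L^\top=\mathbf C_U$, the right side of (7) is at least $nK\,d_{\mathbf C_U}(a+b')$.

The contribution from $\mathbf H_W$ defines $a'$ and $b$ in the same way. Finally, given $Z_W$, the bits sent from $U$ determine $\Pi$. The regressors are independent of each other and of the noise, so

$$nR\ge I(Z_U;\Pi\mid Z_W)\ge I(\mathbf w_U;\Pi\mid\mathbf w_W)+I(\mathbf H_U;\Pi\mid\mathbf w_U).$$

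With (8) and its counterpart, this gives the first rate constraint. The second is symmetric. □

Our first theorem shows that on a Gauss-Markov tree the cut bounds add up and are attained. Let $\boldsymbol\Sigma_{j|i}=\operatorname{Cov}(\mathbf w_j[t]\mid\mathbf w_i[t])$.

**Theorem 1** *Let $G$ be a tree, let the noise be Markov on $G$, and let the regressors be Gaussian. For all positive link rates, $\mathcal D(R)=F(V)$, where*

$$V=\min\sum_{(i,j)}d_{\mathbf C_{ij}}(a_{ij}+b_{ji}),\qquad \mathbf C_{ij}=\boldsymbol\Omega_{ij}\boldsymbol\Sigma_{j|i}\boldsymbol\Omega_{ji}. \tag{9}$$

*The sum is over ordered pairs of neighbors, and the minimum is over $a_{ij},b_{ij}\ge0$ with $Ka_{ij}+b_{ij}\le R_{ij}$.*

*Proof:* We begin with the lower bound. Root the tree at any agent, and number the agents so that parents precede children. Let $\mathcal F_j$ be generated by $\mathcal K_1,\dots,\mathcal K_j$. Martingale increments are orthogonal, so

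$$\mathbb E\|\mathbf S-\mathbb E[\mathbf S\mid\mathcal K_1]\|^2=\sum_{j=2}^N\mathbb E\big\|\mathbb E[\mathbf S\mid\mathcal F_j]-\mathbb E[\mathbf S\mid\mathcal F_{j-1}]\big\|^2. \tag{10}$$

Fix $j$ with parent $i$. Let $W$ be the subtree of $j$, let $U$ be its complement, and let $\Pi$ be the bits on the edge between them. The only block of $\boldsymbol\Omega_{UW}$ that can be nonzero is $\boldsymbol\Omega_{ij}$. Hence

$$\mathbf S=\mathbf S_U+\mathbf S_W+\mathbf H_i^\top\boldsymbol\Omega_{ij}\mathbf w_j+\mathbf H_j^\top\boldsymbol\Omega_{ji}\mathbf w_i,$$

where $\mathbf S_U$ depends only on $Z_U$ and $\mathbf S_W$ only on $Z_W$. The last two terms are $\mathcal F_j$-measurable.

Given $\Pi$, the density of $(Z_U,Z_W)$ is a product density multiplied by $\exp(-\mathbf w_i^\top\boldsymbol\Omega_{ij}\mathbf w_j)$. This factor is $\mathcal F_j$-measurable, so it does not affect conditional expectations given $\mathcal F_j$. The transcript $\Pi$ is also $\mathcal F_j$-measurable. Moreover, $\mathcal K_1,\dots,\mathcal K_{j-1}$ are functions of $(Z_U,\Pi)$, and $\mathcal K_j$ is a function of $(Z_W,\Pi)$.

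It follows that $\mathbb E[\mathbf S_W\mid\mathcal F_j]$ is a function of $(Z_W,\Pi)$. Likewise, $\mathbb E[\mathbf S_U\mid\mathcal F_j]$ and $\mathbb E[\mathbf S\mid\mathcal F_{j-1}]$ are functions of $(Z_U,\Pi)$. The $j$th increment in (10) therefore has the form $\mathbf S-\mathbf f-\mathbf g$ of Lemma 4.

By the Markov property, $\mathbf C_U$ and $\mathbf C_W$ are $\mathbf C_{ij}$ and $\mathbf C_{ji}$ padded with zeros. Summing Lemma 4 over the edges, with $\delta=0$, proves (5) with $v=V$. Lemma 2 then gives $\mathcal D(R)\ge F(V)$.

For the upper bound, we use (2) on each ordered pair, with $\boldsymbol\xi=\boldsymbol\Sigma_{j|i}^{-1/2}\mathbf w_j$ and $\mathbf L=\boldsymbol\Omega_{ij}\boldsymbol\Sigma_{j|i}^{1/2}$. Agent $A_i$ decodes $\boldsymbol\xi$ with $\mathbf w_i$ as side information. Take the optimal $s_l$ in $d_{\mathbf C_{ij}}(a_{ij}+b_{ji})$ and split each in the proportion $a_{ij}:b_{ji}$. This gives targets $\mathbf X$ and $\mathbf Y$, diagonal in the singular bases of $\mathbf L$, with

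$$r(\mathbf X)\le a_{ij},\qquad r(\mathbf Y)\le b_{ji},\qquad\operatorname{tr}(\mathbf X\mathbf L\mathbf Y\mathbf L^\top)=d_{\mathbf C_{ij}}(a_{ij}+b_{ji}).$$

The lost terms are uncorrelated. For different $i$, the regressor errors are centered and independent of each other and of the noise. For the same $i$ and different $j$, the noise errors are centered and independent given $\mathbf w_i$. By (3), we obtain distortion arbitrarily close to $V$ at rates exceeding $R$ by arbitrarily little. Since $V$ is continuous in $R$, we may start from slightly smaller rates and apply Lemma 1. □

At zero rates, (9) equals $J-\sum_i\operatorname{tr}\boldsymbol\Sigma_i^{-1}$, because $\operatorname{Cov}((\boldsymbol\Omega\mathbf w)_i\mid\mathbf w_i)=\boldsymbol\Omega_{ii}-\boldsymbol\Sigma_i^{-1}$. Thus $F(V)$ is always finite. The proof also shows that unlimited interaction does no better than one simultaneous exchange per block, together with messages of negligible rate.

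We turn to general graphs with broadcast rates. Let $\boldsymbol\xi_j=\boldsymbol\Sigma_j^{-1/2}\mathbf w_j$ and $\mathbf L_{ij}=\boldsymbol\Omega_{ij}\boldsymbol\Sigma_j^{1/2}$. Let $\lambda_-\le1\le\lambda_+$ be the extreme eigenvalues of the covariance of the stacked vector $\boldsymbol\xi$. Define

$$\mathcal V(R)=\min\Big\{\sum_{i\ne j}\operatorname{tr}(\mathbf X_i\mathbf L_{ij}\mathbf Y_j\mathbf L_{ij}^\top):\ 0\prec\mathbf X_i,\mathbf Y_i\preceq\mathbf I_M,\ \ K\,r(\mathbf X_i)+r(\mathbf Y_i)\le R_i\Big\}. \tag{11}$$

**Theorem 2** *For every connected graph, every noise covariance and all positive broadcast rates,*

$$\mathcal D(R)\ge F\big(\lambda_-\mathcal V(R+KM\delta)\big),$$

*where $KM\delta$ is added to each rate. This holds even if every agent hears every bit. If the noise is Markov on $G$, then also*

$$\mathcal D(R)\le F\big(\lambda_+\mathcal V(R)\big).$$

*Proof:* Write $\boldsymbol\xi=\mathbf c+\sqrt{\lambda_-}\,\mathbf z$, where $\mathbf z$ is standard Gaussian and $\mathbf c$ is an independent Gaussian vector. Let $\Pi$ be the whole transcript. The pairs $(\mathbf H_i,\mathbf z_i)$ are independent given $\mathbf c$. By the product set property, they remain independent given $(\mathbf c,\Pi)$.

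The conditional variance of an agent's error given $(\mathbf c,\mathbf z,\Pi)$ thus splits into one contribution for each $\mathbf H_i$. Let $\mathbf Y_j=\operatorname{Cov}(\mathbf z_j\mid\mathbf c,\Pi)$. Let $\mathbf X_i$ be the covariance of the $k$th column of $\mathbf H_i$ given $(\mathbf c,\mathbf z_i,\Pi)$, with $k$ drawn uniformly. We apply (6) conditionally on $(\mathbf c,\mathbf z_i,\Pi)$, with $\mathbf u=\sqrt{\lambda_-}\sum_{j\ne i}\mathbf L_{ij}\mathbf z_j$. It shows that the left side of (5) is at least

$$K\lambda_-\sum_{i\ne j}\mathbb E\operatorname{tr}(\mathbf X_i\mathbf L_{ij}\mathbf Y_j\mathbf L_{ij}^\top).$$

Given the data of the other agents, the bits of $A_i$ determine $\Pi$. Independence and the maximum entropy bound then give

$$nR_i\ge I(\mathbf z_i;\Pi\mid\mathbf c)+I(\mathbf H_i;\Pi\mid\mathbf c,\mathbf z_i)\ge\mathbb E\,r(\mathbf Y_i)+K\,\mathbb E\,r(\mathbf X_i)-nKM\delta.$$

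Lemma 3, applied to all $2N$ matrices together, proves (5) with $v=\lambda_-\mathcal V(R+KM\delta)$. The lower bound follows from Lemma 2.

For the upper bound, each $A_i$ broadcasts descriptions of its columns and of $\boldsymbol\xi_i$, with targets $\mathbf X_i$ and $\mathbf Y_i$ from (11). No side information is used. Since the noise is Markov, each description reaches every agent that needs it in (2). Lost terms with different $i$ are again uncorrelated. For fixed $i$, we condition on the regressors and use the inequality

$$\mathbb E\Big(\sum_jf_j(\boldsymbol\xi_j)\Big)^2\le\lambda_+\sum_j\mathbb Ef_j(\boldsymbol\xi_j)^2\qquad\text{for centered }f_j. \tag{12}$$

This inequality is known (cf. [18]), and its proof is short. Write $\boldsymbol\xi_j=\mathbf U_j\mathbf x$ with $\mathbf x$ standard Gaussian. The projections $\mathbf P_j=\mathbf U_j^\top\mathbf U_j$ satisfy $\sum_j\mathbf P_j\preceq\lambda_+\mathbf I$. On the Wiener chaos of order $k\ge1$, conditioning on $\boldsymbol\xi_j$ acts as $\mathbf P_j^{\otimes k}\preceq\mathbf P_j\otimes\mathbf I$. Hence $f=\sum_jf_j$ satisfies $\sum_j\|\mathbb E[f\mid\boldsymbol\xi_j]\|_2^2\le\lambda_+\|f\|_2^2$. Applying Cauchy-Schwarz to $\|f\|_2^2=\sum_j\langle\mathbb E[f\mid\boldsymbol\xi_j],f_j\rangle$ gives (12).

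By (3) and (12), we obtain distortion arbitrarily close to $\lambda_+\mathcal V(R)$. Raising the targets to a power slightly below one makes the rates strictly smaller than $R$, and Lemma 1 applies. □

For Gaussian regressors, the arguments of $F$ in the two bounds differ only by the factor $\lambda_+/\lambda_-$, whatever the rates.

**Corollary 1** *On any connected graph, with any positive finite link or broadcast rates, $\mathcal D(R)=0$ if and only if the noises of different agents are independent.*

*Proof:* If the noises are independent, the score is a sum of local terms, and Lemma 1 applies with $v=0$. Otherwise, some $\mathbf L_{ij}$ with $i\ne j$ is nonzero. The feasible set in (11) is a compact set of positive definite matrices, so $\mathcal V>0$ at all finite rates. Theorem 2 now applies. For link rates, we take $R_i=\sum_jR_{ij}$. □

Our last theorem gives the cost of a small divergence. Let $\mathcal R(\epsilon)$ be the infimum of the sum of all rates subject to $\mathcal D(R)\le\epsilon$. Define

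$$\nu=\min\sum_i\big(K\operatorname{codim}\mathcal X_i+\operatorname{codim}\mathcal Y_i\big). \tag{13}$$

The minimum is over subspaces $\mathcal X_i,\mathcal Y_i\subseteq\mathbb R^M$ such that $\mathbf x^\top\boldsymbol\Omega_{ij}\mathbf y=0$ for all $\mathbf x\in\mathcal X_i$, $\mathbf y\in\mathcal Y_j$ and $i\ne j$.

**Theorem 3** *Fix a model as in Section 2, with regressors not necessarily Gaussian, and let $\epsilon\to0$.*

*(a) If the noise is Markov on $G$, then with broadcast rates*

$$\mathcal R(\epsilon)=\frac\nu2\log\frac1\epsilon+O(1).$$

*(b) If $G$ is a tree and $\boldsymbol\Sigma$ is arbitrary, then with link rates*

$$\mathcal R(\epsilon)=\Big(\sum_e\operatorname{rank}\boldsymbol\Omega_{U_eW_e}\Big)\log\frac1\epsilon+O(1),$$

*where $U_e$ and $W_e$ are the two sides of the edge $e$.*

*Proof:* (a) Replacing $\boldsymbol\Omega_{ij}$ by $\mathbf L_{ij}$ does not change $\nu$. Take optimal subspaces for the $\mathbf L_{ij}$. Let $\mathbf X_i$ have eigenvalue one on $\mathcal X_i$ and eigenvalue $\epsilon$ on its orthogonal complement, and define $\mathbf Y_i$ likewise. The objective in (11) is then $O(\epsilon)$, and the total rate is $\frac\nu2\log\frac1\epsilon$. Theorem 2 gives the upper bound.

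Conversely, let $\nu>0$ and $\mathcal D(R)\le\epsilon$. By Theorem 2, some matrices that are feasible for $R+KM\delta$ have objective at most $C\epsilon$, with $C$ independent of $\epsilon$.

Grassmannians are compact, so there is a $c>0$ with the following property. Every family of subspaces whose cost in (13) is below $\nu$ contains unit vectors $\mathbf x\in\mathcal X_i$ and $\mathbf y\in\mathcal Y_j$, with $i\ne j$, such that $(\mathbf x^\top\mathbf L_{ij}\mathbf y)^2\ge c$.

Put $\ell=\log(c/(C\epsilon))$. For $0<s<\ell$, let $\mathcal X_i(s)$ be spanned by the eigenvectors of $\mathbf X_i$ with eigenvalues above $2^{-s}$. Let $\mathcal Y_i(s)$ be spanned by those of $\mathbf Y_i$ with eigenvalues above $2^{s-\ell}$. If this family had cost below $\nu$, the objective would exceed $2^{-\ell}c=C\epsilon$. Its cost is therefore at least $\nu$ for every $s$.

The integral of $\operatorname{codim}\mathcal X_i(s)$ over $s$ is at most $2r(\mathbf X_i)$, and that of $\operatorname{codim}\mathcal Y_i(s)$ is at most $2r(\mathbf Y_i)$. Hence $\nu\ell\le2\sum_i(R_i+KM\delta)$, which is the lower bound.

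(b) Let $k_e=\operatorname{rank}\boldsymbol\Omega_{U_eW_e}$. For this cut, $\mathbf C_U$ and $\mathbf C_W$ together have $2k_e$ nonzero eigenvalues. If $\mathcal D(R)\le\epsilon$, Lemmas 2 and 4 require an allocation that gives each of them a rate of at least $\frac12\log\frac1\epsilon-O(1)$. The two rates on $e$ thus sum to at least $k_e\log\frac1\epsilon-O(1)$.

For the upper bound, we use a block code of length one. Across each edge, the endpoint $j\in W$ sends the $k_e$ coordinates of $\boldsymbol\Omega_{UW}\mathbf w_W$ in a fixed basis of the range of $\boldsymbol\Omega_{UW}$. The same is done in the other direction. Such a message is a linear function of $\mathbf w_j$ and of the messages entering $j$ from its other neighbors. After an inward and an outward sweep, each $A_i$ knows $(\boldsymbol\Omega\mathbf w)_i$ and can form $\mathbf H_i^\top(\boldsymbol\Omega\mathbf w)_i$.

To send a coordinate $x$ with $m$ bits, round $\arctan x$ toward zero on a grid of step $\pi2^{-m}$. The reproduction $\hat x$ satisfies $|\hat x|\le|x|$ and $|x-\hat x|\le\pi2^{-m}(1+x^2)$. Fourth moments stay bounded along the sweeps, so the distortion is $O(4^{-m})$. Lemma 1 with $m=\frac12\log\frac1\epsilon+O(1)$ completes the proof. □

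Problem (13) is a weighted maximum vanishing subspace problem [19]. By [20], the noncommutative rank of a square linear matrix $\sum_lx_l\mathbf B_l$ is the least value of $\operatorname{codim}\mathcal X+\operatorname{codim}\mathcal Y$ over pairs of subspaces on which every bilinear form $\mathbf B_l$ vanishes. When each $\mathbf B_l$ occupies a single block, each subspace can be enlarged to the direct sum of its block projections. For $K=1$, therefore, $\nu$ is the noncommutative rank of the matrix with off-diagonal blocks $x_{ij}\boldsymbol\Omega_{ij}$ and zero diagonal blocks.

## 5. EXAMPLES

In the first example, $N$ agents on a line have Gaussian regressors, $M=1$, and $\Sigma_{ij}=\rho^{|i-j|}$ with $0<|\rho|<1$. This noise is Markov on the line, with

$$J=\frac{N+(N-2)\rho^2}{1-\rho^2},\qquad C_{ij}=\frac{\rho^2}{1-\rho^2}.$$

If each link has rate $R$ in each direction, convexity shows that $a_{ij}=0$ and $b_{ij}=R$ are optimal in (9). Theorem 1 gives

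$$\mathcal D=\frac{K(N-1)\rho^2}{\big(N+(N-2)\rho^2\big)4^R-2(N-1)\rho^2},$$

which reduces to (1) for $N=2$. For $N=2$, $K=4$ and $\rho=0.9$, the formula gives these values:

| $R$ (bits) | $\to0$ | 1 | 2 | 4 |
|---|---|---|---|---|
| $\mathcal D$ (nats) | 8.53 | 0.508 | 0.107 | 0.0063 |

On this line, the coefficient of $\log(1/\epsilon)$ in Theorem 3(b) is $N-1$. A generic perturbation of $\boldsymbol\Sigma$, however small, gives every cut full rank and raises the coefficient to $\lfloor N^2/4\rfloor$.

The second example shows that it can pay to send regressors. Consider a broadcast star with $M=1$ and Markov noise in which every leaf is coupled to the center. Then (13) gives $\nu=1+\min(K,N-1)$. When $K<N-1$, the optimal coefficient is attained by having the center describe its residual and its $K$ regressors, while the leaves transmit at negligible rate.

## 6. CONCLUSION

For the random private regressors considered here, independence of the noise is exactly the condition under which the agents can approach the fusion center's belief at finite bit rates. We found the least divergence at every rate for Gaussian regressors on Gauss-Markov trees. We also found the cost of a small divergence, up to an additive constant, for Markov noise on general broadcast networks and for general noise on trees. In those two settings we have not determined the exact divergence at a fixed rate. For non-Markov noise on graphs with cycles, we have given only lower bounds.
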